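\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,xspace}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\inner}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\eqdef}{\coloneqq}
\newcommand{\LLMO}{\textsf{Local LMO}\xspace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{argmin}

\title{Local LMO is a Projection Method: No Multipliers Needed!}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

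\begin{abstract}
\LLMO moves to the point that minimizes the linearized objective among the feasible points of a ball.
\citet{RM} proved that, for radii up to the Polyak radius, this point is the projection of the center onto the feasible set cut by a half-space that contains every solution.
Their proof uses normal-cone calculus and two case distinctions on a Lagrange multiplier.
We derive the whole theorem, without multipliers or cases, from one observation: a feasible point strictly inside the ball is improved by moving it slightly towards a solution.
We also simplify the proof of the theorem's principal consequence, the universal H\"older rate of \LLMO, by exhibiting one potential that drops by at least $1$ at every iteration.
This lowers the constants $25/2$ and $25$ in the rate to $5$.
\end{abstract}

\section{Introduction}

This paper concerns the minimization of a convex function over a convex set,
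\begin{equation*}
    f_\star \eqdef \min_{x\in\cX} f(x),
\end{equation*}
in the setting of \citet{RM}, which is in force throughout.

\begin{assumption}
    The objective $f:\R^d\to\R$ is convex and differentiable, the feasible set $\cX\subseteq\R^d$ is closed and convex, and the set $\cX_\star$ of minimizers of $f$ over $\cX$ is non-empty.
\end{assumption}

Let $\cB(x,t)$ be the closed Euclidean ball with center $x$ and radius $t>0$.
A step of \LLMO \citep{FZ,RGL} takes $x\in\cX$ to a point
\begin{equation}\label{eq:lmo}
    y \in \argmin_{z\in\cX\cap\cB(x,t)} \inner{\nabla f(x)}{z},
\end{equation}
which exists by compactness.
The main result of \citet[Theorem~2]{RM} says that this step, designed to avoid projections, is itself a projection.
Our aim is to prove that result with as little as possible.

\subsection{Depths, cuts and projections}

Fix $x\in\cX\setminus\cX_\star$.
By convexity, $\inner{\nabla f(x)}{x-x_\star}\ge f(x)-f_\star>0$ for every $x_\star\in\cX_\star$.
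In particular $\nabla f(x)\neq0$, so we may define the \emph{Polyak radius} at $x$ and the \emph{depth} of a point $z$ by
\begin{equation*}
    t(x)\eqdef\frac{f(x)-f_\star}{\norm{\nabla f(x)}},
    \qquad
    \sigma(z)\eqdef\frac{\inner{\nabla f(x)}{x-z}}{\norm{\nabla f(x)}} .
\end{equation*}
The function $\sigma$ is affine and vanishes at $x$, and the step \eqref{eq:lmo} maximizes it over $\cX\cap\cB(x,t)$.
The Cauchy--Schwarz inequality and the convexity inequality above read
\begin{equation}\label{eq:depth}
    \sigma(z)\le\norm{z-x}\quad\forall z\in\R^d,
    \qquad\qquad
    t(x)\le s_\star(x)\eqdef\inf_{x_\star\in\cX_\star}\sigma(x_\star).
\end{equation}
The \emph{cut} at depth $s$ is the half-space $\{z:\sigma(z)\ge s\}$, written $\cH_x(\nabla f(x),s)$ by \citet{RM}.

We need one textbook fact about projections.
If $y$ is a point of a convex set $\cC$ nearest to $x$, then for all $z\in\cC$,
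\begin{equation}\label{eq:proj}
    \inner{x-y}{z-y}\le0,
    \qquad\text{equivalently}\qquad
    \norm{y-z}^2\le\norm{x-z}^2-\norm{x-y}^2 .
\end{equation}
To see this, expand $\norm{y+\eta(z-y)-x}^2\ge\norm{y-x}^2$, divide by $\eta$ and let $\eta\downarrow0$.
The second form shows that the nearest point is unique; it is denoted by $\Proj_\cC(x)$.

\subsection{Contributions}

Both theorems below are due to \citet{RM}.
What we contribute is their proofs and, in the second, smaller constants.

\begin{itemize}
    \item \textbf{The projection theorem from one observation (Theorem~\ref{thm:main}).}
    All four parts follow from the fact that feasible points strictly inside the ball are strictly shallower than the \LLMO point.
    The argument needs no optimality conditions for \eqref{eq:lmo}, and it treats all radii $0<t\le t(x)$ alike.

    \item \textbf{The universal rate from one potential (Theorem~\ref{thm:rate}).}
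    A single inequality covers every iteration, every H\"older exponent in $[0,1]$ and every value of the gradient at the solution.
\end{itemize}
Neither proof relies on a result from the papers we cite.

\section{Related Literature}

\paragraph{Local LMO and the original proof.}
The subproblem \eqref{eq:lmo} goes back to \citet{FZ}.
\citet{RGL}, who now call the method \textsf{BroxGD}, established the step length and the distance decrease (parts~3 and~4 of Theorem~\ref{thm:main}), and \citet{RM} added the projection identity.
Both papers work with the condition $\nabla f(x)+n+\lambda(y-x)=0$, where $n$ is normal to $\cX$ at $y$ and $\lambda\ge0$.
To obtain and use it, \citet{RM} compute the normal cone of a ball, check a relative-interior condition, invoke the sum rule for normal cones, and show separately that $y\ne x$.
They then distinguish $\lambda>0$ from $\lambda=0$, once for the step length and once for the projection, settling $\lambda=0$ by the equality case of Cauchy--Schwarz.
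Our proof has none of these steps.

\paragraph{Balls and sublevel sets.}
It is classical that an objective and a constraint can be exchanged once the constraint is known to be active; see \citet[Theorem~2.1]{ABF}.
Two recent results of this kind are closest to ours.
\citet[Proposition~1.1(iv)]{RL} show, as one of seven formulations governed by a subdifferential optimality system, that minimizing a convex function over a ball projects the center onto a sublevel set, provided the ball contains no global minimizer.
For the linear model on $\cX$, this proviso can fail at the Polyak radius (Section~\ref{sec:example}).
\citet[Theorems~3.1 and~3.3]{QR} treat composite models.
They first analyze the radii too small to reach the model value of a reference point.
They then show that these radii form an open interval, at whose endpoint the step is the projection onto the model's sublevel set, and they point out the link with \citet{RM}.
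The picture of a ball touching a sublevel set is therefore not ours, and both papers cover more general models than we do.
Compared with the routes described in their main texts, ours needs no optimality system, no variation of the radius and no separate treatment of an endpoint.

\paragraph{Moving towards a minimizer.}
Our one device is the textbook argument that local minima of convex problems are global.
A segment from the \emph{center} of the ball to a minimizer is used by \citet[Appendix~A]{Carmon} to contract the objective gap, and by \citet[Lemma~22]{RM} to show that the step has positive depth.
We start the segment at an \emph{arbitrary} feasible point of the open ball, and find that it then proves the entire theorem.

\paragraph{Universal rates.}
The only earlier proof of the rate in Theorem~\ref{thm:rate} that we know is that of \citet[Appendix~C]{RM}.
It treats the exponent $0$ separately, splits on the size of the best gap and then on the number of iterations, and in the last case counts three classes of steps.
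We keep three of its ideas: a sharpened distance decrease, a comparison of $\norm{\nabla f(x_k)}$ with its value at a solution, and the trade-off between distance and inverse squared gap.
Our potential replaces all the splitting and counting.
Bounding a H\"older error by a quadratic one that depends on the target accuracy is an idea familiar from \citet{Nesterov}.

\section{Theory}

We prove the projection theorem in full here.
For the rate we give a sketch, with the complete proof in Appendix~\ref{app:rate}.

\subsection{The Local LMO step is a projection}

\begin{theorem}[{\citealp[Theorem~2]{RM}}]\label{thm:main}
    Let $x\in\cX\setminus\cX_\star$ and $0<t\le t(x)$.
    Let $y$ satisfy \eqref{eq:lmo}, and put $s\eqdef\sigma(y)$ and $\cH\eqdef\{z:\sigma(z)\ge s\}$.
    Then:
    \begin{enumerate}
        \item $0<s\le t\le t(x)\le s_\star(x)$, and hence $x\notin\cH$ and $\cX_\star\subseteq\cH$.
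        \item $y=\Proj_{\cX\cap\cH}(x)$, and $y$ is the only solution of \eqref{eq:lmo}.
        \item $\norm{y-x}=\dist(x,\cX\cap\cH)=t$.
        \item $\norm{y-x_\star}^2\le\norm{x-x_\star}^2-t^2$ for every $x_\star\in\cX_\star$.
    \end{enumerate}
\end{theorem}

\begin{proof}
    Fix any $x_\star\in\cX_\star$, and recall that $s$ is the maximum of $\sigma$ on $\cX\cap\cB(x,t)$.
    We claim that
    \begin{equation}\label{eq:key}
        z\in\cX\ \text{ and }\ \norm{z-x}<t \qquad\Longrightarrow\qquad \sigma(z)<s .
    \end{equation}
    Indeed, $\sigma(z)<t\le\sigma(x_\star)$ by \eqref{eq:depth}.
    For small $\eta>0$ the point $z+\eta(x_\star-z)$ still lies in $\cX\cap\cB(x,t)$, so $s\ge\sigma(z)+\eta\bigl(\sigma(x_\star)-\sigma(z)\bigr)>\sigma(z)$.

    Taking $z=x$ in \eqref{eq:key} gives $s>0$, and \eqref{eq:depth} gives $s\le\norm{y-x}\le t\le t(x)\le s_\star(x)$.
    This is part~1.

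    By \eqref{eq:key}, every point of $\cX\cap\cH$ is at distance at least $t$ from $x$.
    The point $y$ lies in $\cX\cap\cH$ and is at distance at most $t$.
    So $y$ is the nearest point, and its distance is $t$.
    Every solution of \eqref{eq:lmo} has the same depth $s$ and is therefore this same projection.
    This proves parts~2 and~3.

    Part~4 is \eqref{eq:proj} at the point $x_\star\in\cX\cap\cH$.
\end{proof}

The strict inequality in \eqref{eq:key} comes from $z$ being inside the ball.
We never need $x_\star$ to be strictly deeper than $y$, which is why no borderline case arises.

The proof also shows what each hypothesis is for.
The bound on the radius enters only through $t\le\sigma(x_\star)$, so all conclusions other than $t\le t(x)$ hold for $0<t\le s_\star(x)$.
The Euclidean structure is needed only for \eqref{eq:proj}.
For any other norm, with $\nabla f(x)$ measured in the dual norm, the same lines give parts~1 and~3 and show that $y$ is \emph{a} nearest point of $\cX\cap\cH$.

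\subsection{A universal rate from a single potential}

Now suppose that, for some $\vartheta\in[0,1]$ and $L_\vartheta\ge0$,
\begin{equation}\label{eq:holder}
    f(u)\le f(w)+\inner{\nabla f(w)}{u-w}+c\norm{u-w}^{1+\vartheta}
    \quad\forall u,w\in\R^d,
    \qquad c\eqdef\frac{L_\vartheta}{1+\vartheta}.
\end{equation}

\begin{theorem}[Universal H\"older rate]\label{thm:rate}
    Assume \eqref{eq:holder}.
    Run \LLMO from $x_0\in\cX\setminus\cX_\star$ with radii $t_k=t(x_k)$, stopping if a minimizer is reached.
    Let $R\eqdef\dist(x_0,\cX_\star)$, and let $G_\star$ be the norm of $\nabla f$ at any point of $\cX_\star$.
    For every $K\ge1$,
    \begin{equation}\label{eq:rate}
        \min_{0\le k\le K}\bigl(f(x_k)-f_\star\bigr)\le
        \max\Bigl\{\Lambda_1K^{-\frac{1+\vartheta}{2}},\ \Lambda_2K^{-\frac1{2-\vartheta}}\Bigr\},
    \end{equation}
    where
    \begin{equation*}
        \Lambda_1\eqdef5L_\vartheta R^{1+\vartheta},
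        \qquad
        \Lambda_2\eqdef5\max\Bigl\{\bigl(L_\vartheta R^2G_\star^{1-\vartheta}\bigr)^{\frac1{2-\vartheta}},\ G_\star R\Bigr\}.
    \end{equation*}
    If $G_\star=0$, we read $G_\star^{1-\vartheta}$ as $0$ even for $\vartheta=1$, so that $\Lambda_2=0$.
\end{theorem}

Theorem~4 of \citet{RM} is this bound with the factor $25/2$ in $\Lambda_1$ and $25$ in $\Lambda_2$.

\begin{proof}[Proof sketch]
    Let $a_k\eqdef f(x_k)-f_\star$, and let $\rho_k$ be the depth of the $k$-th step divided by its length.
    The step lowers the squared distance to a solution by at least $t_k^2/\rho_k$.
    Up to a H\"older error, it also raises $1/(2a_k^2)$ by at least $\rho_k/a_k^2$.
    We add these two gains with suitable weights.
    The AM--GM inequality eliminates $\rho_k$ and leaves $2v_k$, where $v_k\eqdef G_\star/\norm{\nabla f(x_k)}$, while the H\"older error costs at most $v_k^2$.
    Now $2v_k-v_k^2=1-(1-v_k)^2$, and the defect $(1-v_k)^2$ is at most a fixed multiple of $t_k^2$.
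    Extra weight on the distance absorbs it.
    Every step thus gains at least $1$, and telescoping bounds $K$.
\end{proof}

\section{An Example}\label{sec:example}

The role of the endpoint $t=t(x)$ is already visible on the line.
Take $\cX=[0,\infty)$, $f(z)=z$ and $x=1$, so that $\sigma(z)=1-z$ and $t(x)=s_\star(x)=1$.

For $t<1$, the step $y=1-t$ stops short of the minimizer.
For $t=1$, the ball contains the minimizer $0$ of the linear model on $\cX$.
The proviso of \citet{RL} fails, as does the strict hypothesis of \citet[Theorem~3.1]{QR}, and $\lambda=0$ becomes a valid multiplier.
Yet \eqref{eq:key} holds for the same reason as before, since $0$ is not in the \emph{open} ball.
For $t>1$, the implication \eqref{eq:key} fails at $z=0$, and so does part~3 of the theorem, because the step has length $1<t$.

\section{Conclusion}

Up to the Polyak radius, every minimizer is deeper than every point of the open ball.
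The feasible part of the cut through the \LLMO point therefore misses the open ball, and this is the whole content of the projection theorem of \citet{RM}.
Their universal rate then follows by telescoping one potential.
We have not addressed whether the exponent $1/(2-\vartheta)$ is optimal for this method.

\appendix
\part*{Appendix}

\section{Proof of Theorem~\ref{thm:rate}: a universal rate from a single potential}\label{app:rate}

\paragraph{Proof outline.}
There are three ingredients.
\begin{enumerate}
    \item Lemma~\ref{lem:distance} shows that a shallow step brings a large decrease in distance.
    The estimate and its test point are adapted from \citet[Theorem~26]{RM}.
    \item Lemma~\ref{lem:gradient} compares the gradient with its value at a solution.
    It is the standard co-coercivity argument, with the length of the test step left free.
    \item Section~\ref{sub:potential} combines the two in the potential \eqref{eq:potential}.
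\end{enumerate}

\subsection{Preliminary lemmas}

\begin{lemma}\label{lem:distance}
    In the setting of Theorem~\ref{thm:main}, let $\rho\eqdef s/t\in(0,1]$.
    Then, for every $x_\star\in\cX_\star$,
    \begin{equation*}
        \norm{x-x_\star}^2-\norm{y-x_\star}^2\ge t^2/\rho .
    \end{equation*}
\end{lemma}

\begin{proof}
    The point $z\eqdef x+\rho(x_\star-x)\in\cX$ has depth $\rho\,\sigma(x_\star)\ge\rho t=s$, so it lies in $\cX\cap\cH$.
    For this $z$, the first inequality in \eqref{eq:proj} reads $t^2\le\rho\inner{x-y}{x-x_\star}$.
    Hence
    \begin{equation*}
        \norm{x-x_\star}^2-\norm{y-x_\star}^2=2\inner{x-y}{x-x_\star}-t^2\ge2t^2/\rho-t^2\ge t^2/\rho. \qedhere
    \end{equation*}
\end{proof}

\begin{lemma}\label{lem:gradient}
    Assume \eqref{eq:holder}.
    For all $x\in\cX$, $x_\star\in\cX_\star$ and $\tau>0$,
    \begin{equation*}
        \tau\norm{\nabla f(x)-\nabla f(x_\star)}\le f(x)-f_\star+c\,\tau^{1+\vartheta}.
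    \end{equation*}
\end{lemma}

\begin{proof}
    Let $\norm{h}=\tau$.
    Using in turn the optimality condition $\inner{\nabla f(x_\star)}{x-x_\star}\ge0$, convexity and \eqref{eq:holder}, we get
    \begin{align*}
        f_\star+\inner{\nabla f(x_\star)}{h}
        &\le f_\star+\inner{\nabla f(x_\star)}{x+h-x_\star}\\
        &\le f(x+h)
        \le f(x)+\inner{\nabla f(x)}{h}+c\,\tau^{1+\vartheta}.
    \end{align*}
    Now choose $h$ to maximize $\inner{\nabla f(x_\star)-\nabla f(x)}{h}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}\label{sub:potential}

\begin{proof}
    Write $g_k\eqdef\nabla f(x_k)$, $a_k\eqdef f(x_k)-f_\star$ and $A\eqdef\min_{0\le k\le K}a_k$.
    We may assume $A>0$, so that $a_k=t_k\norm{g_k}$ for all $k\le K$.
    We may also assume $L_\vartheta>0$: increasing $L_\vartheta$ preserves \eqref{eq:holder} and the iterates, and the bound \eqref{eq:rate} is continuous in $L_\vartheta$.

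    Let $r_k$ be the distance from $x_k$ to $\Proj_{\cX_\star}(x_0)$, so that $r_0=R>0$.
    Let $\rho_k$ be the ratio of Lemma~\ref{lem:distance} at step $k$, so that $\inner{g_k}{x_k-x_{k+1}}=\rho_ka_k$.
    Define
    \begin{equation*}
        \tau\eqdef\Bigl(\frac Ac\Bigr)^{\frac1{1+\vartheta}},
        \qquad
        m\eqdef\frac2{\tau^2}+\frac{c\,G_\star^{1-\vartheta}}{A^{2-\vartheta}}+\frac{G_\star}{RA},
        \qquad
        v_k\eqdef\frac{G_\star}{\norm{g_k}}=\frac{G_\star t_k}{a_k}.
    \end{equation*}

    \paragraph{Step 1: The gradient norm.}
    Since $c\,\tau^{1+\vartheta}=A\le a_k$, Lemma~\ref{lem:gradient} gives $\bigl|\norm{g_k}-G_\star\bigr|\le2a_k/\tau$.
    Dividing by $\norm{g_k}$ and by $a_k$, respectively, we obtain
    \begin{equation}\label{eq:v}
        |1-v_k|\le\frac{2t_k}{\tau},
        \qquad\qquad
        \frac1{t_k}\le\frac2\tau+\frac{G_\star}{A}.
    \end{equation}

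    \paragraph{Step 2: The gap.}
    The second bound in \eqref{eq:v}, subadditivity of $u\mapsto u^{1-\vartheta}$ and the identity $c/A=\tau^{-1-\vartheta}$ give
    \begin{equation*}
        \frac{c\,t_k^{1+\vartheta}}{a_kt_k^2}
        \le\frac cA\Bigl(\frac2\tau+\frac{G_\star}A\Bigr)^{1-\vartheta}
        \le\frac2{\tau^2}+\frac{c\,G_\star^{1-\vartheta}}{A^{2-\vartheta}}\le m .
    \end{equation*}
    So for $k<K$, \eqref{eq:holder} yields $a_k-a_{k+1}\ge\rho_ka_k-c\,t_k^{1+\vartheta}\ge a_k(\rho_k-mt_k^2)$.
    The convex function $a\mapsto1/(2a^2)$ on $(0,\infty)$ lies above its tangent at $a_k$, and therefore
    \begin{equation}\label{eq:gap}
        \frac1{2a_{k+1}^2}-\frac1{2a_k^2}\ge\frac{a_k-a_{k+1}}{a_k^3}\ge\frac{\rho_k-mt_k^2}{a_k^2}.
    \end{equation}
    This holds whether the gap falls or rises.

    \paragraph{Step 3: The potential.}
    Put
    \begin{equation}\label{eq:potential}
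        \Psi_k\eqdef\Bigl(m+\frac4{\tau^2}\Bigr)r_k^2-\frac{G_\star^2}{2m\,a_k^2}.
    \end{equation}
    By Lemma~\ref{lem:distance}, $r_k^2-r_{k+1}^2\ge t_k^2/\rho_k\ge t_k^2$.
    Combining this with \eqref{eq:gap}, and then using \eqref{eq:v} and the AM--GM inequality, we find for every $k<K$ that
    \begin{equation*}
        \Psi_k-\Psi_{k+1}
        \ \ge\ \underbrace{\frac{4t_k^2}{\tau^2}}_{\ge\,(1-v_k)^2}
        +\underbrace{\frac{mt_k^2}{\rho_k}+\frac{G_\star^2\rho_k}{m\,a_k^2}}_{\ge\,2v_k}
        -\,v_k^2
        \ \ge\ 1 .
    \end{equation*}
    We sum over $k<K$ and use $a_K\ge A$ and $m\ge G_\star/(RA)$:
    \begin{equation}\label{eq:count}
        K\le\Bigl(m+\frac4{\tau^2}\Bigr)R^2+\frac{G_\star^2}{2mA^2}
        \le6\Bigl(\frac{cR^{1+\vartheta}}{A}\Bigr)^{\frac2{1+\vartheta}}
        +\frac{cR^2G_\star^{1-\vartheta}}{A^{2-\vartheta}}
        +\frac{3G_\star R}{2A}.
    \end{equation}

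    \paragraph{Step 4: The constants.}
    Suppose that \eqref{eq:rate} fails. Since $K^{-1/(2-\vartheta)}\ge1/K$, we then have
    \begin{equation*}
        A>\frac{5L_\vartheta R^{1+\vartheta}}{K^{(1+\vartheta)/2}},
        \qquad
        A^{2-\vartheta}>\frac{5^{2-\vartheta}L_\vartheta R^2G_\star^{1-\vartheta}}{K},
        \qquad
        A>\frac{5G_\star R}{K}.
    \end{equation*}
    Inserting these into the three terms of \eqref{eq:count} and dividing by $K$ gives
    \begin{equation*}
        1<\frac{6}{\bigl(5(1+\vartheta)\bigr)^{2/(1+\vartheta)}}+\frac1{(1+\vartheta)\,5^{2-\vartheta}}+\frac3{10}
        \le\frac6{10}+\frac1{10}+\frac3{10}=1,
    \end{equation*}
    a contradiction.
    The second inequality uses $10^{(1+\vartheta)/2}\le5(1+\vartheta)$ and $2\cdot5^{\vartheta-1}\le1+\vartheta$.
    Each of these bounds a convex function by an affine one and holds at $\vartheta=0$ and $\vartheta=1$, hence on all of $[0,1]$.
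\end{proof}

\end{document}
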